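# On Napoleon's Theorem in Higher Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Napoleon's construction makes any triangle equilateral without favoring a vertex, and two applications give the closest equilateral triangle. We determine how much of this survives in dimension $d$. A ruler-and-compass construction that turns every simplex into a regular one, and breaks none of its symmetries, exists if and only if $d\le5$. With further constants allowed, it exists exactly when the regular polygons with at most $d+1$ sides can be constructed. It can then be given by one analytic formula in square roots, which comes within any prescribed relative error of the closest regular simplex. The closest one itself is constructible only in the plane. The main step is an orthonormalization procedure that uses only square roots and commutes with any given finite orthogonal group.

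## 1. Introduction.

If equilateral triangles are erected outwardly on the sides of a triangle, their centers form an equilateral triangle. This is *Napoleon's theorem*. Arslan and Koditschek [1] discovered that the construction also solves an optimization problem: performed twice, it gives the equilateral triangle nearest to the original one in the least-squares sense.

Regular simplices cannot be erected on the facets of a general simplex, so it is not clear what should replace the theorem in space. Martini and Weissbach [12] and Hajja, Martini and Spirova [7] extend the associated Torricelli configuration to simplices. Vartziotis and Himpel [14] regularize tetrahedra in the limit, by moving vertices along face normals. Le [10] singles out two features of Napoleon's construction: it commutes with similarities, and it reaches a regular figure at once. He asks for analogues in higher dimensions [10, Question 1].

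The difficulty is to be finite and symmetric at the same time. The Gram–Schmidt process yields a regular simplex after finitely many square roots, but it depends on the order of the vertices. The polar decomposition, or Löwdin orthogonalization [11], is symmetric, but it is not finitely computable in general [5]. To the best of our knowledge, it was not known whether the two properties can be combined in any dimension above two.

In this paper we settle the question in every dimension. Throughout, $d\ge2$, simplices are nondegenerate, and $k\subset\mathbb R$ is a field containing the square roots of its positive elements. A *construction over $k$* is a finite program that applies $+,-,\times,\div,\sqrt{\ }$ to the input coordinates and to constants from $k$, and may branch on signs. *Ruler and compass* refers to the smallest such field, the field $k_0$ of constructible numbers. A *formula* is a construction without branching whose divisors are nonzero and whose radicands are positive on all admissible inputs. A formula therefore defines a real analytic map.

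Given a simplex $\mathbf x=(x_1,\dots,x_{d+1})$ in $\mathbb R^d$, let $\mathbf x^\star$ be the solution of

$$
\begin{aligned}
\text{minimize}\quad&\|\mathbf x-\mathbf y\|^2=\textstyle\sum_i\|x_i-y_i\|^2\\
\text{subject to}\quad&\mathbf y\text{ is a regular simplex.}
\end{aligned}\tag{1}
$$

We show (Theorem 2) that if $k$ contains $\cos(2\pi/m)$ for all $m\le d+1$, then for each $\varepsilon>0$ there is a formula producing a regular simplex $\mathbf y$ with

$$
\|\mathbf y-\mathbf x^\star\|\le\varepsilon\,\|\mathbf x-\mathbf x^\star\|\qquad\text{for all }\mathbf x. \tag{2}
$$

It commutes with similarities and with relabelings of the vertices, and for $d=2$ it is the double Napoleon transformation. If one of these cosines is missing from $k$, then no construction, even a discontinuous one, can always produce a regular simplex with the symmetries of $\mathbf x$. Thus Napoleon's theorem has a ruler-and-compass analogue in dimensions three, four and five, and the regular heptagon rules it out from dimension six on.

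## 2. Napoleon Transformations of Simplices.

Put $n=d+1$. Express the vectors $e_i-\frac1n\sum_je_j$ of $\mathbb R^n$ in a constructible orthonormal basis of their span. This gives a regular simplex $u_1,\dots,u_n\in k_0^d$ with

$$
\textstyle\sum_iu_i=0,\qquad\sum_iu_iu_i^{\mathrm T}=I,\qquad u_i^{\mathrm T}u_j=\delta_{ij}-\frac1n .
$$

The matrices permuting the $u_i$ form a group $\mathfrak S\subset O_d(k_0)$ isomorphic to $S_n$. The trace of $g\in\mathfrak S$ is its number of fixed vertices minus one.

Every simplex can be written as $x_i=c+Xu_i$, where $c$ is its centroid and $X=\sum_ix_iu_i^{\mathrm T}$ is invertible. Relabeling replaces $X$ by $Xg$ with $g\in\mathfrak S$. The simplex is regular exactly when $X$ is a multiple of an orthogonal matrix. If $y_i=c'+Yu_i$, then

$$
\|\mathbf x-\mathbf y\|^2=n\|c-c'\|^2+\|X-Y\|^2,
$$

where matrices carry the Frobenius norm. Write the polar decomposition as $X=P|X|$, with $|X|=(X^{\mathrm T}X)^{1/2}$. The function $\operatorname{tr}(Q^{\mathrm T}X)$ on $O_d(\mathbb R)$ has its unique maximum at $Q=P$ [8]. Hence $\mathbf x^\star$ has centroid $c$ and matrix

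$$
X^\star=s^\star P,\qquad s^\star=\operatorname{tr}|X|/d. \tag{3}
$$

Let $b_i$ be the centroid of the facet opposite $x_i$, and let $v_i$ be the outward normal whose length is the volume of that facet. We define the *Napoleon transformation* by

$$
\mathrm N(\mathbf x)_i=b_i+\alpha v_i,\qquad\text{where }\alpha>0\text{ and }\textstyle\sum_i\|\alpha v_i\|^2=\sum_i\|b_i-c\|^2 .
$$

For a triangle $\alpha=1/(2\sqrt3)$, so this is the classical outer construction.

We have $b_i=c-Xu_i/d$. The $i$-th barycentric coordinate has gradient $X^{-\mathrm T}u_i$, so $v_i=-d\operatorname{vol}(\mathbf x)X^{-\mathrm T}u_i$. Thus $\mathrm N$ preserves the centroid and acts on matrices by the formula

$$
\mathrm N(X)=-\tfrac1d\left(X+\mu X^{-\mathrm T}\right),\qquad\mu=\|X\|/\|X^{-1}\|. \tag{4}
$$

Up to a scalar, this is Newton's iteration for the polar factor [8] with Frobenius scaling [3]. For $d=2$ it gives $\mathrm N^2(X)=X^\star$, as in [1].

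Let $w(X)=\log(\sigma_{\max}/\sigma_{\min})$, where $\sigma_{\max}$ and $\sigma_{\min}$ are the extreme singular values. A fixed number of Napoleon transformations makes every simplex nearly regular, however flat it is. The proof adapts the merging of singular values that Kenney and Laub [9] use for optimally scaled iterations.

**Lemma 1.** *For every $\delta>0$ there is an even number $r=r(d,\delta)$ such that, for every invertible $X$, the matrix $\mathrm N^r(X)$ has the same polar factor as $X$ and*

$$
w(\mathrm N^r(X))\le\delta\min\{1,w(X)\}.
$$

*Proof.* By (4), each step changes the sign of the polar factor and replaces a singular value $\sigma$ by $(\sigma+\mu/\sigma)/d$. Up to a common additive constant, it therefore replaces $t=\log\sigma$ by $f(t)=\log\cosh(t-\frac12\log\mu)$. The function $f$ is $1$-Lipschitz. From $\mu^2=\sum\sigma_j^2/\sum\sigma_j^{-2}$ we get

$$
\sigma_{\min}^2\le\mu\le\sigma_{\max}^2,\qquad\left|\log(\sigma_{\max}\sigma_{\min}/\mu)\right|\le\tfrac12\log d .
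$$

The second inequality shows that the images of the two extreme values of $t$ differ by at most $\frac12\log d$.

Suppose that the values of $t$ are covered by at most $j\ge2$ intervals of total length $L$. Their images are then covered by at most $j-1$ intervals of total length at most $L+\frac12\log d$. Indeed, either the two extremes share an interval, which covers everything, or we can join the images of their intervals. Starting from $d$ points, we obtain $w\le\frac{d-1}2\log d$ after $d-1$ steps.

The first inequality gives

$$
w(\mathrm N(X))\le\log\cosh w(X)\le\min\{w(X),w(X)^2/2\}.
$$

Iterates of $\log\cosh$ tend to zero, so $w\le\min\{1,\delta\}$ after a number of steps depending only on $d$ and $\delta$. Since $w$ never increases, one more step gives the asserted bound, and further steps preserve it. ∎

## 3. Symmetric Factorizations.

It remains to pass from a nearly regular simplex to an exactly regular one. This amounts to factoring a Gram matrix $S$ close to $I$ as $F^{\mathrm T}F$. The Cholesky factor is not equivariant, and $S^{1/2}$ is not in general a formula. We shall find a factor with both properties.

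In this section $G\subset O_d(k)$ is a finite group, and we assume that

$$
\cos(2\pi/m)\in k\quad\text{whenever }m\text{ is the order of an element of }G. \tag{5}
$$

The field $k(i)$ is closed under square roots, and $\cos(2\pi/m)\in k$ is equivalent to $e^{2\pi i/m}\in k(i)$.

Let $\mathcal R$ be the ring of germs, at the *base point* $S=I$, of real functions of a symmetric $d\times d$ matrix $S$ that are given by formulas over $k$. Their values at the base point lie in $k$. An element $a+ib$ of $\mathcal R[i]$ with value $1$ there has a square root in $\mathcal R[i]$ with value $1$, namely $z+ib/(2z)$ with $z=\big((a+\sqrt{a^2+b^2})/2\big)^{1/2}$.

Let $\rho:H\to O_\ell(k)$ be a representation of a subgroup $H\subset G$. Let $\mathcal M$ be the ring of $\ell\times\ell$ matrices over $\mathcal R[i]$, and $\mathcal U$ the group of those equal to $I$ at the base point. The group $H$ acts on $\mathcal M$ by

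$$
(h\cdot A)(S)=\rho(h)\,A(h^{\mathrm T}Sh)\,\rho(h)^{\mathrm T}.
$$

This action commutes with complex conjugation $\kappa$ and transposition $\tau$. So $\widehat H=H\times\langle\kappa\rangle\times\langle\tau\rangle$ acts on $\mathcal M$ and preserves $\mathcal U$. Elements involving $\tau$ reverse products, and we call them *reversing*.

Let $\Lambda\subset\widehat H$ be a subgroup containing a reversing element $\theta$, and let $\Lambda^+$ be its subgroup of non-reversing elements. We say that $\Lambda$ *factors* if every $\Lambda$-fixed $A\in\mathcal U$ can be written as

$$
A=\theta(F)\,F\qquad\text{with }F\in\mathcal U\text{ fixed by }\Lambda^+ .
$$

This does not depend on the choice of $\theta$.

We begin with an explicit form of Witt cancellation.

**Lemma 2.** *Let $*$ be an involution reversing products, let $\eta=\pm1$, and let $p,q,r,t$ be matrices of compatible sizes with*

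$$
t^*t+\eta q^*q=I,\qquad t^*r+\eta q^*p=0 .
$$

*If $I+t$ is invertible, then $F=p-q(I+t)^{-1}r$ satisfies $F^*F=p^*p+\eta r^*r$.*

*Proof.* Put $D=(I+t)^{-1}$. Substituting $q^*p=-\eta t^*r$ and $q^*q=\eta(I-t^*t)$ gives

$$
F^*F=p^*p+\eta\,r^*\left[tD+(tD)^*+D^*D-(tD)^*(tD)\right]r .
$$

Since $tD=I-D$, the bracket equals $I$. ∎

The next lemma is the key step: two factorizations with less symmetry combine, rationally, into one with more. It was suggested by the exact sequences of Witt groups attached to a quadratic extension, due to Lewis and to Parimala, Sridharan and Suresh; see [4]. Those sequences require an invertible anti-invariant element, which we do not have because the base point is fixed. We therefore argue directly.

**Lemma 3.** *Let $\Gamma\subset\Lambda^+$ be normal in $\Lambda$, with $\Lambda/\Gamma\cong(\mathbb Z/2)^2$. Let $\Lambda_1,\Lambda_2$ be the two subgroups of index two in $\Lambda$ that contain $\Gamma$ and differ from $\Lambda^+$. If $\Lambda_1$ and $\Lambda_2$ factor, then so does $\Lambda$.*

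*Proof.* We work in the ring of $\Gamma$-fixed matrices. The generators of $\Lambda^+/\Gamma$, $\Lambda_1/\Gamma$ and $\Lambda_2/\Gamma$ act on it by maps that we write as $B\mapsto\bar B$, $B\mapsto B^*$ and $B\mapsto\bar B^*$. Decompose $B=B_0+B_1$ into its *even* and *odd* parts under the bar. If $B\in\mathcal U$, then $B_0\in\mathcal U$ and $B_1$ vanishes at the base point.

Let $A\in\mathcal U$ be $\Lambda$-fixed. Since $\Lambda_1$ factors, $A=L^*L$ with $L\in\mathcal U$. Put $J=L_1L_0^{-1}$, which is odd. Then $A=L_0^*(I+J^*)(I+J)L_0$. As $A$ is even, we have $J^*=-J$ and

$$
A=L_0^*(I-J^2)L_0 .
$$

Now $I+J\in\mathcal U$ is fixed by $\Lambda_2$, so $I+J=\bar B^*B$ with $B\in\mathcal U$. The even and odd parts of this equation are

$$
B_0^*B_0-B_1^*B_1=I,\qquad B_0^*B_1-B_1^*B_0=J .
$$

Hence Lemma 2 applies with $\eta=-1$ and

$$
p=B_0-B_1J,\qquad q=B_1,\qquad r=B_1-B_0J,\qquad t=B_0 .
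$$

The resulting $F$ is even, lies in $\mathcal U$, and satisfies $F^*F=p^*p-r^*r$. This is the even part of

$$
(p-r)^*(p+r)=\big(\bar B(I+J)\big)^*B(I-J)=(I-J^2)(I-J).
$$

So $F^*F=I-J^2$, and $FL_0$ is the required even factor of $A$. ∎

Call $H$ *elementary* if $H=C\rtimes\Pi$, where $C$ is cyclic of odd order and $\Pi$ is a $2$-group, each element of which centralizes or inverts $C$.

**Lemma 4.** *If $H$ is elementary, then $\widehat H$ factors, for every $\rho$.*

*Proof.* We show that $\Lambda=C\rtimes\Delta$ factors for every subgroup $\Delta\subset\Pi\times\langle\kappa\rangle\times\langle\tau\rangle$ containing a reversing element. We use induction on $|\Delta|$.

If the $2$-group $\Delta$ is not cyclic, it has a subgroup of index two other than $\Delta^+$. The intersection of the two is normal, with quotient $(\mathbb Z/2)^2$. Lemma 3 then gives the inductive step.

Suppose that $\Delta=\langle\theta\rangle$. Then $\theta=h\tau$ or $\theta=h\kappa\tau$ with $h\in\Pi$, and $\Lambda^+=C\times\langle h^2\rangle$ is an abelian subgroup of $H$. Define $\Theta$ on $k(i)^\ell$ by $\Theta v=\rho(h)\kappa(v)$ in the first case and $\Theta v=\rho(h)v$ in the second. The map $\Theta$ preserves Hermitian orthogonality and normalizes $\rho(\Lambda^+)$, and $\Theta^2\in\rho(\Lambda^+)$. Also $\theta(e)=\Theta e\Theta^{-1}$ for every constant Hermitian matrix $e$.

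By (5), $\rho(\Lambda^+)$ has a common eigenvector $v$ over $k(i)$. The span of $v$ and $\Theta v$ is invariant under $\rho(\Lambda^+)$ and $\Theta$, and so is its orthogonal complement. Repeating this in the complement, we write $I=\sum_je_j$, where the $e_j$ are mutually orthogonal constant projections of rank at most two, each fixed by $\Lambda$.

Let $A\in\mathcal U$ be $\Lambda$-fixed. Put $e=e_1$, $f=I-e$ and $L=I-(eAe)^{-1}eAf$, with the inverse taken in $e\mathcal Me$. Then $L\in\mathcal U$ is fixed by $\Lambda^+$. The matrix $\theta(L)AL$ is $\Lambda$-fixed and block diagonal with respect to $e$ and $f$. Continuing this elimination, we may assume that $A=\sum_je_jAe_j$.

Each block is now a $1\times1$ or $2\times2$ matrix $a$ over $\mathcal R[i]$, equal to the identity at the base point. It has a square root of the same kind, which in the $2\times2$ case is

$$
\frac{a+\sqrt{\det a}\,I}{\sqrt{\operatorname{tr}a+2\sqrt{\det a}}}.
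$$

Thus $A=F^2$ for some $F\in\mathcal U$. Squaring is injective near $I$, so this $F$ is unique, and hence fixed by $\Lambda$. Therefore $A=\theta(F)F$. ∎

Now take $H=G$. Say that a real, symmetric, $G$-fixed matrix $A\in\mathcal U$ *splits* if $A=F^{\mathrm T}F$ for a real, $G$-fixed $F\in\mathcal U$. The following lemma is a version of Pfister's observation that sums of squares give $2$-power torsion in Witt groups.

**Lemma 5.** *For every such $A$ of size $\ell$, the direct sum of $2^\ell$ copies of $A$ splits.*

*Proof.* Put $E=A-I$ and $\chi(t)=\det(tI-E)$. The polynomial $f(t)=1+t+\chi(t)^2$ has $G$-invariant coefficients in $\mathcal R$, and $f(E)=A$ by the Cayley–Hamilton theorem.

At the base point $f$ becomes $f_0=1+t+t^{2\ell}$, which is strictly positive on $\mathbb R$. For small $\delta>0$, the polynomial $f_0-\delta\sum_{j=0}^\ell t^{2j}$ is nonnegative, hence a sum of squares. So $f_0=z^{\mathrm T}K_0z$, where $z=(1,t,\dots,t^\ell)^{\mathrm T}$ and $K_0$ is positive definite. By density we may take $K_0$ rational.

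Distribute the coefficients of $f-f_0$ symmetrically along the antidiagonals of $K_0$. This gives $f=z^{\mathrm T}Kz$, where $K$ has $G$-invariant entries in $\mathcal R$ and equals $K_0$ at the base point. Cholesky factorization of $K$ yields $f=\sum_{j=0}^\ell p_j^2$, with polynomials $p_j$ whose coefficients are $G$-invariant elements of $\mathcal R$.

The matrices $B_j=p_j(E)$ are symmetric and $G$-fixed. They commute, are scalar at the base point, and satisfy $\sum_jB_j^2=A$. Define

$$
M_0=B_0,\qquad M_j=\begin{bmatrix}M_{j-1}&I\otimes B_j\\-I\otimes B_j&M_{j-1}^{\mathrm T}\end{bmatrix}.
$$

By induction, $M_j^{\mathrm T}M_j=M_jM_j^{\mathrm T}=I_{2^j}\otimes(B_0^2+\dots+B_j^2)$. At the base point $M_\ell=O\otimes I$ for some orthogonal matrix $O$ over $k$. Then $(O^{\mathrm T}\otimes I)M_\ell$ is the required factor. ∎

We combine these lemmas by an induction argument of the kind introduced by Dress [2]. It uses two classical results [13, §§12.3 and 12.6]. Let $\zeta$ be a root of unity whose order is the exponent of $G$.

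- *Brauer.* Over a field of characteristic zero containing $\zeta$, every irreducible representation of $G$ is absolutely irreducible.
- *Witt–Berman.* Some odd multiple of the trivial character of $G$ is an integer combination of characters induced from $k$-representations of subgroups $C\rtimes\Pi$. Here $C$ is cyclic of odd order, $\Pi$ is a $2$-group, and each element of $\Pi$ acts on $C$ by $x\mapsto x^t$, for some $t$ such that $\zeta\mapsto\zeta^t$ belongs to $\operatorname{Gal}(k(\zeta)/k)$.

By (5) we have $\zeta\in k(i)$. So $t=\pm1$, and these subgroups are elementary.

**Theorem 1.** *Let $G\subset O_d(k)$ be a finite group satisfying (5).*

*(i) There is a formula $F(S)$ over $k$, defined for symmetric $S$ near $I$, such that*

$$
F(I)=I,\qquad F(S)^{\mathrm T}F(S)=S,\qquad F(gSg^{\mathrm T})=gF(S)g^{\mathrm T}\quad(g\in G).
$$

*(ii) For every $\varepsilon>0$ there is a formula $Q(X)$ over $k$, defined for all invertible $X=P|X|$, such that $Q(X)$ is orthogonal and*

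$$
Q(\lambda RXg)=RQ(X)g,\qquad\|Q(X)-P\|\le\varepsilon\min\{1,w(X)\},
$$

*for all $\lambda>0$, $R\in O_d(\mathbb R)$ and $g\in G$.*

*Proof.* (i) The germ $S$ is $G$-fixed for the given representation $V=k^d$, and we must show that it splits. Every $k$-representation $W$ has an invariant inner product, and an orthonormal basis over $k$. Call $W$ *good* if $I_W\otimes S$ splits for the representation $W\otimes V$. We establish three properties.

*Goodness depends only on the character of $W$.* Representations with the same character are isomorphic, and each is an orthogonal sum of irreducibles. So it suffices to compare two invariant inner products on an irreducible $W$. They differ by a positive self-adjoint $G$-endomorphism $\varphi$.

As a $k$-representation, $W\otimes k(i)$ is $W\oplus W$. It therefore has at most two irreducible summands over $k(i)$. By Brauer's theorem its endomorphism algebra is $k(i)$, $k(i)\times k(i)$ or $M_2(k(i))$. Hence $\varphi$ satisfies a quadratic equation over $k(i)$, and its eigenvalues lie in $k(i)\cap\mathbb R=k$. By Schur's lemma $\varphi$ is a positive scalar. This scalar is a square in $k$, so the two inner products are equivariantly isometric over $k$.

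*If $W'$ is good, then $W$ is good if and only if $W\oplus W'$ is.* One direction is clear. For the other, suppose that $A\oplus A'$ and $A'$ split. Then $A\oplus I$ splits, say with factor $\begin{bmatrix}p&q\\r&t\end{bmatrix}$. Lemma 2 with $\eta=1$ gives a $G$-fixed factor of $A=p^{\mathrm T}p+r^{\mathrm T}r$.

*A representation induced from an elementary subgroup $H$ is good.* Write it as an orthogonal sum $W=\bigoplus_{g\in G/H}gW_0$. Lemma 4 provides a real, $H$-fixed factor $F_0$ of $I_{W_0}\otimes S$. Extend $F_0$ by zero to $W\otimes V$. Then $\sum_{g\in G/H}g\cdot F_0$ is $G$-fixed and block diagonal, and it is a factor of $I_W\otimes S$.

By these properties and the Witt–Berman theorem, some odd multiple of the trivial representation is good. By Lemma 5, so is its $2^d$-fold multiple. The second property allows us to run Euclid's algorithm on these two numbers. Hence the trivial representation is good, which proves (i).

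(ii) Take $r$ from Lemma 1 for a small $\delta$, and put

$$
Z=\sqrt d\,\frac{\mathrm N^r(X)}{\|\mathrm N^r(X)\|},\qquad S=Z^{\mathrm T}Z,\qquad Q(X)=Z\,F(S)^{-1}. \tag{6}
$$

The eigenvalues of $S$ have mean $1$, and their ratios are at most $e^{2w(Z)}$. Hence $\|S-I\|=O(\delta\min\{1,w(X)\})$, uniformly in $X$. For small $\delta$, the matrix $S$ thus lies in a fixed ball about $I$ on which $F$ is defined and invertible and (i) holds. So (6) is a formula valid for all $X$, and $Q^{\mathrm T}Q=F^{-\mathrm T}SF^{-1}=I$.

Replacing $X$ by $\lambda RXg$ replaces $Z$ by $RZg$ and $F(S)$ by $g^{\mathrm T}F(S)g$. This gives the equivariance. Finally, $Q=PS^{1/2}F(S)^{-1}$, and $S^{1/2}F(S)^{-1}$ is analytic and equals $I$ at $S=I$. Thus $\|Q-P\|=O(\|S-I\|)$, and a sufficiently small $\delta$ gives the estimate. ∎

**Remark 1.** For $d=3$ there is a short recipe for $F$. Let $L(S)$ be the Cholesky factor, with $L^{\mathrm T}L=S$, and put $F_g=g^{\mathrm T}L(gSg^{\mathrm T})g$. Each $F_gF_1^{-1}$ is a rotation near $I$, represented by a unit quaternion $q_g$ near $1$. Let $R$ be the rotation represented by the normalized sum of the $q_g$, and set $F=RF_1$. Using $F_h$ in place of $F_1$ multiplies every $q_g$ on the right by $q_h^{-1}$, and so leaves $F$ unchanged. Since $F_g(hSh^{\mathrm T})=hF_{gh}(S)h^{\mathrm T}$, this $F$ is equivariant. For a tetrahedron, then, one applies $\mathrm N$ a fixed number of times and averages $24$ Gram–Schmidt frames.

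## 4. Obstructions to Constructibility.

If the input and the constants of a construction lie in a field $K$, its output lies in a tower of quadratic extensions of $K$. It therefore lies in a Galois extension whose degree is a power of two. A construction uses finitely many constants, so in this section we may assume that $k$ is countable. Then every interval contains numbers transcendental over $k$.

Let $m$ be odd with $3\le m\le n$, let $g\in\mathfrak S$ be an $m$-cycle, and let $a>1$. We consider the simplex with centroid $0$ and matrix

$$
X=aI+g,\qquad\text{and put}\qquad\xi=\cos(2\pi/m),\quad s=a^2+2\xi a+1. \tag{7}
$$

**Lemma 6.** *Suppose that every isometry preserving the simplex (7) also preserves the vertex set of a regular simplex with matrix $Y$. Let $K$ be a field containing $a$. Let $M/K$ be a finite Galois extension containing the entries of $Y$ and of the $u_i$. Then $s\,\gamma^2(s)$ is a square in $K(\xi)$ for every $\gamma\in\operatorname{Gal}(M(\xi)/M)$.*

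*Proof.* Let $D=\langle g,r\rangle\subset\mathfrak S$ be the dihedral group in which $r$ reflects the cycle and fixes all other vertices. It commutes with

$$
X^{\mathrm T}X=(a^2+1)I+a(g+g^{-1}).
$$

So $XhX^{-1}$ is a symmetry of the simplex for each $h\in D$. Put $T=X^{-1}Y$. By hypothesis, $\varphi(h)=T^{-1}hT$ lies in $\mathfrak S$.

The homomorphism $\varphi$ preserves traces, and hence numbers of fixed vertices. Applying this to the powers of $g$ shows that $\varphi(g)$ is an $m$-cycle. The element $\varphi(r)$ inverts this cycle. As $m$ is odd, it fixes exactly one vertex of the cycle, and so it must fix all vertices outside it. After relabeling the regular simplex we may therefore assume that $\varphi(h)=h$. In other words, $T$ commutes with $D$.

The group $D$ acts absolutely irreducibly on the plane $\ker(g+g^{-1}-2\xi I)$. So $T$ acts on this plane as a nonzero scalar $t\in M(\xi)$. We have $Y^{\mathrm T}Y=\lambda I$ with $\lambda\in M$. Evaluating on the plane gives $t^2s=\lambda$. Consequently $z=t/\gamma(t)$ satisfies

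$$
z^2=\gamma(s)/s\in K(\xi).
$$

Since $K(\xi)/K$ is abelian and $\gamma$ fixes $M$, the element $\gamma$ is central in $\operatorname{Gal}(M(\xi)/K)$. Each $\beta\in\operatorname{Gal}(M(\xi)/K(\xi))$ thus multiplies $z$ and $\gamma(z)$ by the same sign. Hence $\gamma(z)/z\in K(\xi)$. Its square is $s\,\gamma^2(s)/\gamma(s)^2$. ∎

**Lemma 7.** *If $\cos(2\pi/m)\notin k$ for some $m\le n$, then no construction over $k$ assigns to every simplex a regular simplex having all its symmetries.*

*Proof.* The field $k(i)$ contains all roots of unity of $2$-power order, so we may assume that $m$ is odd. The extension $k(\xi)/k$ is real and abelian, and $k$ has no real quadratic extension. Its degree is therefore odd and greater than one.

Apply a supposed construction to (7), with $a$ transcendental over $k$ and $K=k(a)$. Its output lies in a Galois extension $M/K$ of $2$-power degree. So $\operatorname{Gal}(M(\xi)/M)$ contains an element $\gamma\ne1$ of odd order, and $\xi'=\gamma^2(\xi)\ne\xi$. As a polynomial in $a$,

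$$
s\,\gamma^2(s)=(a^2+2\xi a+1)(a^2+2\xi'a+1)
$$

has four distinct roots. It is not a square in $k(\xi)(a)$, which contradicts Lemma 6. ∎

**Remark 2.** For ruler and compass and $d\ge6$, a single simplex with constructible vertices already gives the obstruction. Take $m=7$ and $a=2$. When $d=6$, this simplex has edges of length $\sqrt6$ along a $7$-cycle and $\sqrt{10}$ elsewhere. The algebraic integer $s=5+4\cos(2\pi/7)$ has norm $43$, and $43$ is unramified in $\mathbb Q(\xi)$. So the three conjugates of $s$ generate distinct prime ideals, and no product of two of them is a square. By Lemma 6 with $K=\mathbb Q$, no regular simplex with constructible vertices shares the symmetries of this one.

The last lemma is a variant of the non-computability of the polar decomposition [5].

**Lemma 8.** *For $d\ge3$, no construction over any $k$ computes $\mathbf x^\star$.*

*Proof.* Let $a>0$ be transcendental over $k$, and take

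$$
X=\begin{bmatrix}a&1&0\\1&0&1\\0&1&0\end{bmatrix}\oplus I_{d-3}.
$$

The first block has positive trace and negative determinant, so it has exactly one negative eigenvalue $\nu$. Its characteristic polynomial $(t^3-2t)-a(t^2-1)$ is irreducible over $k(a)$, being linear in $a$ with coprime coefficients. By (3),

$$
\sqrt d\,\|X^\star\|=\operatorname{tr}|X|=\operatorname{tr}X-2\nu .
$$

This number has degree three over $k(a)$, so it lies in no tower of quadratic extensions. ∎

## 5. Existence and Optimality of Napoleon Simplices.

We can now say exactly when Napoleon's theorem extends.

**Theorem 2.** *For $d\ge2$ the following are equivalent.*

*(a) Some construction over $k$ assigns to every $d$-simplex a regular simplex having all its symmetries.*

*(b) For every $\varepsilon>0$, some formula over $k$ assigns to every $d$-simplex $\mathbf x$ a regular simplex $\mathbf y$ with the same centroid, commutes with similarities and relabelings, and satisfies (2).*

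*(c) The field $k$ contains $\cos(2\pi/m)$ for all $m\le d+1$.*

*In particular, these statements hold for ruler and compass if and only if $d\le5$, and for $k=\mathbb R$ they hold in every dimension. Whatever $k$ is, the optimum $\mathbf x^\star$ itself is constructible if and only if $d=2$.*

*Proof.* Clearly (b) implies (a), and (a) implies (c) by Lemma 7.

Assume (c), and let $0<\varepsilon<1$. The order of an element of $\mathfrak S$ is a least common multiple of integers not exceeding $n$, so (5) holds for $G=\mathfrak S$. Theorem 1 gives an equivariant formula $Q=Q(X)$ with

$$
\|Q-P\|\le\eta:=\tfrac\varepsilon6\min\{1,w(X)\}.
$$

Define

$$
y_i=c+Yu_i,\qquad Y=sQ,\qquad s=\operatorname{tr}(Q^{\mathrm T}X)/d .
$$

This formula commutes with similarities and relabelings. We have $|s-s^\star|\le\eta\|X\|/d$ and $s^\star\ge\|X\|/d$. So $s>0$, and $\mathbf y$ is a regular simplex. Since $\|X\|\le\sqrt d\,\sigma_{\max}$ and $s^\star\le\sigma_{\max}$,

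$$
\|Y-X^\star\|\le\sqrt d\,|s-s^\star|+s^\star\eta\le2\sigma_{\max}\eta .
$$

On the other hand,

$$
\|X-X^\star\|\ge\frac{\sigma_{\max}-\sigma_{\min}}{\sqrt2}=\sigma_{\max}\frac{1-e^{-w(X)}}{\sqrt2}\ge\frac{\sigma_{\max}}3\min\{1,w(X)\}.
$$

These two inequalities give (2), and so (b) holds.

The regular polygons with at most six sides are constructible, and the regular heptagon is not. This gives the bound $d\le5$.

For $d=2$, the matrix $Z$ in (6) equals $P$, so $\mathbf y=\mathbf x^\star=\mathrm N^2(\mathbf x)$. For $d\ge3$, the last assertion is Lemma 8. ∎

The same arguments apply to orthonormalization itself.

**Corollary.** *An orthonormalization of bases of $\mathbb R^n$ that commutes with orthogonal maps and with reorderings of the basis can be performed by ruler and compass if and only if $n\le6$. Over $k=\mathbb R$ it is given by a formula for every $n$.*

*Proof.* For existence, apply Theorem 1(ii) to the group of permutation matrices.

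For $n\ge7$, let $g$ be the permutation matrix of a $7$-cycle, and take $X=2I+g$. Let $Y$ be the output, and let $D$ be the dihedral group as before. For $h\in D$ the matrix $XhX^{-1}$ is orthogonal and $Xh=(XhX^{-1})X$. Equivariance gives $Yh=XhX^{-1}Y$, so $X^{-1}Y$ commutes with $D$. The rest of the proof of Lemma 6 now applies, and Remark 2 shows that $Y$ is not constructible. ∎

**Remark 3.** If an angle trisector is added to ruler and compass, the bound $d\le5$ becomes $d\le9$. All regular polygons with at most ten sides can then be constructed [6], which gives existence. Outputs now lie in Galois extensions of degree $2^p3^q$, whereas $\cos(2\pi/11)$ has degree five. So the proof of Lemma 7 applies with $m=11$ and $K=\mathbb Q(a)$.

We close with the setting that motivated [1], in which robots move to a regular formation at least cost. Theorem 2 lets $d+1$ robots in general position, without labels or a common coordinate frame, agree on an exactly regular and nearly optimal target. They need only a fixed number of arithmetic operations and square roots, and the target depends analytically on their positions. Our proof makes no attempt to keep that number small, and we do not know whether it can be bounded by a polynomial in $d$.
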